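# SHARP FIRST-ORDER COMPLEXITY OF APPROXIMATE REGULARIZATION PATHS

Claude

*Autonomous unpublished manuscript*

We study how many gradient evaluations are needed to compute an approximate regularization path in sparse regression. Wang, Liu and Zhang (2014) showed that, for an $s$-sparse parameter, a path with $N$ stages and final precision $\epsilon$ can be computed in order $N\log s+\log(1/\epsilon)$ iterations. Lower bounds for a single optimization problem cannot explain the product $N\log s$. We prove that this product is necessary for the Lasso, SCAD and MCP. The bound applies to every randomized method that accesses the design through matrix–vector products, even when the design is arbitrarily close to orthogonal. We also give a path following method that contracts at the Chebyshev rate despite the nonsmooth penalty. For the Lasso, the two bounds determine the complexity of the path, including its leading constant. For MCP they differ by a factor of at most $(1-\zeta/\rho_-)^{-1/2}$, where $\zeta$ is the concavity of the penalty and $\rho_-$ is the lower sparse eigenvalue. For SCAD and MCP we also identify the optimal geometric rate exactly.

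**1. Introduction.** We consider the penalized objective $\phi_\lambda(\beta)=\mathcal L(\beta)+\mathcal P_\lambda(\beta)$, where $\mathcal L$ is a quadratic loss and $\mathcal P_\lambda$ is a possibly nonconvex sparsity penalty. The violation of the first-order optimality condition is measured by

$$\omega_\lambda(\beta)=\min_{\xi\in\partial\mathcal P_\lambda(\beta)}\|\nabla\mathcal L(\beta)+\xi\|_\infty .$$

Let $\lambda_0=\|\nabla\mathcal L(0)\|_\infty$, $\lambda_t=\eta^t\lambda_0$ and $\lambda_N=\lambda_{\rm tgt}$, where $\eta\in[0.9,1)$. Given $\theta\in(0,1)$ and $\epsilon_{\rm opt}\le\theta\lambda_{\rm tgt}$, the *path problem* asks for $\widetilde\beta_1,\dots,\widetilde\beta_N$ such that

$$\omega_{\lambda_t}(\widetilde\beta_t)\le\theta\lambda_t\quad(t<N),\qquad \omega_{\lambda_N}(\widetilde\beta_N)\le\epsilon_{\rm opt}.\tag{1.1}$$

Wang, Liu and Zhang (2014), hereafter WLZ, solved this problem for $\theta=1/4$ by warm-started proximal-gradient steps. Suppose that the true parameter has $s$ nonzero entries and that the restricted condition number is $\kappa$. Their Theorem 4.5 bounds the number of iterations by

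$$C'\Big\{\frac N2\log s+\log\frac{\lambda_{\rm tgt}}{\epsilon_{\rm opt}}\Big\}+O(N),\qquad C'\approx16\kappa.\tag{1.2}$$

WLZ justify the optimality of (1.2) by the classical lower bound for one strongly convex problem (Nesterov, 2004). That argument concerns the second term. The first term, however, dominates on long paths whenever $\lambda_{\rm tgt}/\epsilon_{\rm opt}$ is polynomial in $s$. There is reason to suspect that it could be reduced. Each stage only has to shrink $\omega_\lambda$ by a constant factor, and all stages share one Hessian, so a gradient computed for one stage carries information about the others.

We show that only a constant factor can be saved. For the Lasso with $\eta=0.9$ and $\theta=1/4$, the optimal number of gradient evaluations is

$$(1+o(1))\;\frac{\dfrac N{10}\log s+\log\dfrac{\lambda_{\rm tgt}}{\epsilon_{\rm opt}}}{\log\dfrac{\sqrt\kappa+1}{\sqrt\kappa-1}}\tag{1.3}$$

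as $s,N\to\infty$ with $N+\log(\lambda_{\rm tgt}/\epsilon_{\rm opt})=s^{o(1)}$. Thus (1.2) admits exactly two savings at leading order. Five consecutive stages can share one solution, and for large $\kappa$ the factor $16\kappa$ can be lowered to about $\sqrt\kappa/2$.

Our results have two parts.

- **Lower bounds.** We construct a design on which a constant fraction of the stages each require an accurate solution of a hidden least squares problem. A volume argument shows that the costs of these problems add, although they involve the same matrix. A second design shows exactly how the concavity of SCAD and MCP slows the best possible geometric rate.
- **Upper bound.** We give a proximal form of the heavy ball method that retains the optimal contraction factor for linear systems. Its iterates stay sparse under a weaker eigenvalue assumption than that of WLZ. The Hessian may be indefinite, so their elliptical design loss is covered.

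The closest lower bounds are those of Braverman et al. (2020) and Dereziński, Epperly and Meyer (2026) for a single linear system. Our problem differs in three respects.

(i) Any one point of the path costs only $O(N+\log s+\log(\lambda_{\rm tgt}/\epsilon_{\rm opt}))$ evaluations. The proof must therefore exclude the sharing of work among stages.

(ii) The tolerance in (1.1) is a constant multiple of $\lambda_t$. This gives the algorithm considerable freedom in choosing which linear systems to solve.

(iii) Matching the constant requires an algorithm that handles a nonsmooth penalty using only sparse eigenvalues.

In §2 we specify the penalties and the computational model, and in §3 we describe the algorithm. The theorems are stated in §4 and proved in §5. Earlier work is discussed further in §6.

**Notation:** We write $\beta^*\in\mathbb R^d$ for the true parameter, $S$ for its support and $s=|S|$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathbf 1$ an all-one vector, and $P_{\mathcal V}$ the orthogonal projector onto a subspace $\mathcal V$. We put $\operatorname{vol}(B)=\det(B^TB)^{1/2}$. The positive constants $c,C$ depend only on $\eta$, $\theta$, the eigenvalue bounds $\rho_\pm$ and the penalty family, and may differ between occurrences.

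**2. Penalties and Computational Model.**

2.1. *Penalties.* Let $\mathcal P_\lambda(\beta)=\sum_jp_\lambda(\beta_j)$ with $p_\lambda(x)=\lambda|x|+q_\lambda(x)$. We impose the following conditions.

(a) The function $q_\lambda$ is even, concave and differentiable, $q_\lambda'$ is $\zeta$-Lipschitz, and $|q'_\lambda|\le\lambda$.

(b) For some $\Lambda\ge1$, we have $|p'_\lambda(x)-p'_{\lambda'}(x)|\le\Lambda|\lambda-\lambda'|$ for all $x>0$.

(c) For some $\nu>0$, the derivative $p'_\lambda$ is constant on $[\nu\lambda,\infty)$.

The regularity conditions of WLZ imply (a), with $\zeta$ equal to their $\zeta_-$, and (b) with $\Lambda=2$. The Lasso, SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) satisfy all three conditions. The Lasso has $\zeta=0$, and both the Lasso and MCP have $\Lambda=1$. Condition (c) is used only for the precision term in Theorem 4.3.

As usual, $\partial p_\lambda(0)=[-\lambda,\lambda]$. Conditions (a) and (b) give

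$$(\lambda-\zeta x)_+\le p'_\lambda(x)\le\lambda\quad(x>0),\qquad|\omega_\lambda(\beta)-\omega_{\lambda'}(\beta)|\le\Lambda|\lambda-\lambda'|.\tag{2.1}$$

2.2. *First-Order Methods.* The lower bounds concern $\mathcal L(\beta)=\|X\beta-y\|^2/(2n)$. A *$T$-step method* is given $y$, the penalty and all numerical parameters. It may compute at most $T$ products $Xv$ and at most $T$ products $X^Tw$. The vectors may be dense and may be chosen adaptively and at random. Arithmetic is exact, and all other computation is free. One evaluation of $\mathcal L$ and $\nabla\mathcal L$ takes one step.

2.3. *Separated Stages.* Define

$$\chi(j)=\frac{1-\eta^j}{1+\eta^j},\qquad J=\min\{j\ge1:\chi(j)>\theta\}.$$

The intervals $[(1-\theta)\lambda_t,(1+\theta)\lambda_t]$ of two stages are disjoint exactly when their indices differ by at least $J$. For $\eta=0.9$ and $\theta=1/4$ we have $J=5$.

**3. A Path Following Method with the Chebyshev Rate.** Let $\mathcal L$ be any quadratic function with Hessian $H$. Let $\rho_+>\rho_->\zeta$ be the sparse eigenvalue bounds specified in §4.1, and set

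$$\mu=\rho_--\zeta,\quad L=\rho_+-\zeta,\quad\kappa=\frac L\mu,\quad\tau=\frac1{\sqrt{\mu L}},\quad r_\zeta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},\quad R_\zeta=\log\frac1{r_\zeta}.$$

We write $r_0$ and $R_0$ for the last two quantities with $\zeta$ replaced by zero.

3.1. *Inner Iteration.* By (a), the function $h_\lambda=\mathcal P_\lambda+\zeta\|\cdot\|^2/2$ is convex. Let $\gamma(\beta)=\nabla\mathcal L(\beta)-\zeta\beta$ and $r=r_\zeta$. Starting from $w^{-1}=w^0$, we iterate

$$\begin{aligned}z^k&=w^k+\frac{2r^2}{1-r^2}(w^k-w^{k-1})-\tau\gamma(w^k),\\ \beta^k&=\operatorname*{argmin}_\beta\big\{\tau h_\lambda(\beta)+\tfrac12\|\beta-z^k\|^2\big\},\\ w^{k+1}&=(1-r^2)\beta^k+r^2w^{k-1}.\end{aligned}\tag{3.1}$$

Each iteration uses one gradient and one coordinatewise thresholding. The last line averages with $w^{k-1}$ rather than $w^k$. Without a penalty, (3.1) reduces to the optimally tuned heavy ball method of Polyak (1964).

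3.2. *Outer Iteration.* Choose an integer $J'\ge1$ such that $\theta'=\theta-\Lambda\chi(J'-1)>0$. When $\Lambda=1$ we may take $J'=J$, except in the boundary case $\chi(J-1)=\theta$.

**Algorithm 1.**

1. Divide $\{1,\dots,N-1\}$ into $\lceil(N-1)/J'\rceil$ windows of at most $J'$ consecutive indices. The *center* of a window is the harmonic mean of its largest and smallest $\lambda_t$.
2. Set $\beta=0$. Visit the centers and the points $\lambda_1,\dots,\lambda_N$ in decreasing order.
3. At each visited value $\lambda$, run (3.1) from $w^0=\beta$ and replace $\beta$ by $\beta^k$. Here $k$ is the least integer such that
   - $r^k\le1/(5\sqrt\kappa)$;
   - $12\kappa r^k\sqrt s\le\theta'/2$, if $\lambda$ is a center;
   - $12\kappa r^k\sqrt s\le\epsilon_{\rm opt}/\lambda$, if $\lambda=\lambda_N$.
4. Return the vector obtained at each center for all stages of its window. Return the final vector for stage $N$.

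**4. Theoretical Results.**

4.1. *Assumptions.*

**Assumption 4.1.** We have $\|\nabla\mathcal L(\beta^*)\|_\infty\le\lambda_{\rm tgt}/8$.

**Assumption 4.2.** We have $\rho_-\|v\|^2\le v^THv\le\rho_+\|v\|^2$ whenever $\|v\|_0\le45\kappa^{3/2}s$.

The first assumption is inequality (4.1) of WLZ. The second follows from their Assumption 4.4, which requires such bounds at a sparsity level above $288\kappa^2s$. In our hard instances $y=X\beta^*$ and *all* eigenvalues of $H$ lie in $[\rho_-,\rho_+]$. We call such instances *regular*. They satisfy both sets of assumptions, and $\lambda_{\rm tgt}$ may take any positive value.

4.2. *Main Theorems.* We begin with the lower bounds.

**Theorem 4.3** (Lower Bound over the Full Path)**.** Let $K=\lfloor N/J\rfloor\ge1$ and

$$\Theta=\frac K2\log s+\log\frac{\lambda_{\rm tgt}}{\epsilon_{\rm opt}}.$$

Suppose that $s\ge C$ and $\Theta\le s^{1/50}$. There is a distribution on regular instances under which every $T$-step method with

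$$T<\frac{\Theta-CK\log\Theta}{R_0}$$

solves (1.1) with probability at most $e^{-\Theta}$. This remains true if the method is given $\beta^*$.

PROOF. See §5.2. □

The ratio $\rho_+/\rho_-$ may be arbitrarily close to one, so no fixed restricted isometry constant removes the term $N\log s$. The theorem also extends to $d\gg n$. One may append, as a separate diagonal block with zero response, any wide design obeying the sparse eigenvalue bounds. The path problem then decouples and still contains the hard instance.

The rate $R_0$ does not involve the concavity. The next theorem shows that concavity does slow convergence at high precision.

**Theorem 4.4** (Lower Bound on the Geometric Rate)**.** Suppose that $\zeta>0$ and that $p''_\lambda=-\zeta$ on $(a_1\lambda,a_2\lambda)$ for fixed $0\le a_1<a_2$, as holds for SCAD and MCP. Let $\Theta'=\log(\lambda_{\rm tgt}/\epsilon_{\rm opt})$, and suppose that $N\ge C$ and $C\le\Theta'\le s^{1/10}$. There is a distribution on regular instances under which every $T$-step method with

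$$T<\frac{\Theta'-C\log\Theta'}{R_\zeta}$$

finds a valid $\widetilde\beta_N$ with probability at most $e^{-\Theta'}$.

PROOF. See §5.3. □

**Theorem 4.5** (Upper Bound)**.** Let $\mathcal L$ be a possibly nonconvex quadratic loss satisfying Assumptions 4.1 and 4.2. Algorithm 1 solves (1.1) with at most

$$\frac1{R_\zeta}\Big\{\Big(\frac N{2J'}+1\Big)\log s+\log\frac{\lambda_{\rm tgt}}{\epsilon_{\rm opt}}\Big\}+CN\tag{4.1}$$

gradient evaluations. If the centers are skipped, the number of evaluations is at most

$$\frac1{R_\zeta}\log\frac{\lambda_{\rm tgt}\sqrt s}{\epsilon_{\rm opt}}+CN.\tag{4.2}$$

In that case the algorithm still returns a valid $\widetilde\beta_N$, and its iterate at each $\lambda_t$ satisfies $\|\beta-\beta^*\|\le2\lambda_t\sqrt s/\mu$.

PROOF. See §5.4. □

Let $T^*$ be the least $T$ for which some $T$-step method solves (1.1), with probability at least $1/2$, on every least squares instance satisfying Assumptions 4.1 and 4.2.

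**Corollary 4.6** (Complexity of the Path)**.** Let $s,N\to\infty$ with $N+\log(\lambda_{\rm tgt}/\epsilon_{\rm opt})=s^{o(1)}$, and suppose that $\chi(J-1)\ne\theta$. Put

$$\Theta^*=\frac N{2J}\log s+\log\frac{\lambda_{\rm tgt}}{\epsilon_{\rm opt}}.$$

1. For every penalty satisfying (a)–(c), $T^*$ is of order $\Theta^*$.
2. For the Lasso, $T^*=(1+o(1))\Theta^*/R_0$.
3. For MCP, $1-o(1)\le T^*R_0/\Theta^*\le(1-\zeta/\rho_-)^{-1/2}+o(1)$.
4. For SCAD and MCP, if $N\log s=o(\Theta^*)$, then $T^*=(1+o(1))\Theta^*/R_\zeta$.

PROOF. The remainder terms in Theorems 4.3–4.5 are $o(\Theta^*)$. For part 3, note that

$$R_\zeta=2\operatorname{arsinh}\sqrt{\frac{\rho_--\zeta}{\rho_+-\rho_-}}.$$

Concavity of $\operatorname{arsinh}$ on $[0,\infty)$ gives $R_\zeta\ge(1-\zeta/\rho_-)^{1/2}R_0$. □

WLZ illustrate their assumptions with MCP and $\zeta=\rho_-/20$. For that choice the two bounds in part 3 differ by less than three percent.

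The results also separate a path from its endpoint. If $\lambda_{\rm tgt}/\epsilon_{\rm opt}$ is polynomial in $s$, then by (4.2) the path costs at least $c\min\{N,\log s\}$ times as much as $\widetilde\beta_N$ alone. The additional work is needed only for the optimality conditions (1.1), since the cheaper run already has estimation error of order $\lambda_t\sqrt s$ at every stage.

**5. Proof of Main Results.** We use one standard probabilistic fact (Davidson and Szarek, 2001, Theorem II.13). If $Z$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then with probability at least $1-2e^{-t^2/2}$,

$$\sqrt a-\sqrt b-t\le\sigma_{\min}(Z)\le\sigma_{\max}(Z)\le\sqrt a+\sqrt b+t.\tag{5.1}$$

5.1. *A Volume Inequality.* The following lemma treats $K$ least squares problems with a common matrix. The responses may be chosen after all products have been seen, which is what the coarse tolerance in (1.1) requires.

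**Lemma 5.1.** Fix $r\in(0,1)$, let $m$ be sufficiently large, and put $\iota=m^{-1/4}$ and $m'=\lceil m/(r-\iota)^2\rceil$. Let $G\in\mathbb R^{m'\times m}$ have independent $N(0,1/m')$ entries, and let $F$ consist of the first $K$ columns of $I_{m'}$. Suppose that an algorithm computes at most $T$ products with each of $G$ and $G^T$, where $(2T+2K)^8\le m$, and returns $x_1,\dots,x_K$. With probability at least $1-e^{-c\sqrt m}$, the following hold.

1. All singular values of $G$ are within $r-\iota/2$ of one.
2. Simultaneously for all $\alpha_1,\dots,\alpha_K\in\mathbb R^K$,

$$\prod_{k=1}^K\|G^T(Gx_k-F\alpha_k)\|\ge c^Kr^T\,|\det(\alpha_1,\dots,\alpha_K)|.\tag{5.2}$$

Here the constants depend only on $r$.

PROOF. Part 1 follows from (5.1). For part 2 we condition on the internal randomness of the algorithm.

**Revealing the matrix.** We maintain subspaces $\mathcal V\subseteq\mathbb R^m$ and $\mathcal W\subseteq\mathbb R^{m'}$, initially zero, with $G\mathcal V\subseteq\mathcal W$. The revealed information is the action of $G$ on $\mathcal V$ and of $G^T$ on $\mathcal W$. There are two kinds of moves.

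- A *left move* takes a unit vector $f\perp\mathcal W$, reveals $z=G^Tf$, and adds $f$ to $\mathcal W$.
- A *right move* takes a unit vector $v\perp\mathcal V$ and reveals $P_{\mathcal W^\perp}Gv=\sigma w$, where $\sigma>0$ and $\|w\|=1$. It then reveals $G^Tw=\sigma v+z$, and adds $v$ to $\mathcal V$ and $w$ to $\mathcal W$.

Given the past, the block of $G$ from $\mathcal V^\perp$ to $\mathcal W^\perp$ has independent $N(0,1/m')$ entries in any orthonormal bases determined by the past. This follows by induction, because each revelation exposes one row or column of that block after a rotation determined by the past. Since $G\mathcal V\subseteq\mathcal W$, in either move $z$ is conditionally $N(0,P_{\mathcal V^\perp}/m')$, where $\mathcal V$ is the updated subspace.

We start with $K$ left moves along the columns of $F$. Each product with $G^T$ can then be answered after at most one left move, and each product with $G$ after at most one right move. We finish with at most $K$ right moves that place $x_1,\dots,x_K$ in $\mathcal V$. In all there are at most $M=2T+2K$ moves, of which at most $T+K$ are right moves.

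**A basis for the residuals.** Let $E$ be the matrix whose orthonormal columns are the vectors $f$ of the left moves so far. We maintain a matrix $Y$ of the same size and put $B=G^TY$. A left move appends $f$ to $Y$. A right move replaces $Y$ by $Y-wv^TB/\sigma$. The corresponding updates of $B$ are

$$B'=[B,\ z]\quad\text{(left)},\qquad B'=(I-vv^T)B-zv^TB/\sigma\quad\text{(right)}.$$

By induction, $E^TY=I$, the columns of $Y$ lie in $\mathcal W$, and the columns of $B$ are orthogonal to $\mathcal V$. Because $G$ is almost surely injective, the dimension of $\mathcal W\cap(G\mathcal V)^\perp$ equals the number of left moves. Hence the columns of $Y$ form a basis of this space, and

$$G^T\psi=BE^T\psi\qquad\text{for all }\psi\in\mathcal W\cap(G\mathcal V)^\perp.\tag{5.3}$$

**Evolution of the volume.** Let $\mathcal B$ be the column space of $B$ in a left move, and that of $(I-vv^T)B$ in a right move. It has dimension at most $M$ and is determined before $z$ is revealed. By (5.1) with $b=1$ and a union bound, with probability at least $1-e^{-c\sqrt m}$ all moves satisfy

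$$\big|\|z\|-r\big|\le3\iota,\qquad\|P_{\mathcal B}z\|\le\iota,\qquad|\sigma-1|\le\iota.$$

On this event, expanding squares shows that $B'^TB'$ lies between $1-C\iota$ and $1+C\iota$ times the matrix

$$\operatorname{diag}(B^TB,\ r^2)\quad\text{(left)},\qquad B^T\{I-(1-r^2)vv^T\}B\quad\text{(right)}$$

in the semidefinite order. Both matrices have determinant at least $r^2\det(B^TB)$, and the second is dominated by $B^TB$. If there are $l$ left moves in total, the final matrix therefore satisfies

$$\|B\|\le(1+C\iota)^Mr,\qquad\operatorname{vol}(B)\ge(1-C\iota)^{M^2}r^{\,l+T+K}.$$

Since $\iota M^2\le1$, the product of its $K$ smallest singular values is at least

$$\operatorname{vol}(B)/\|B\|^{l-K}\ge cr^{T+2K}.\tag{5.4}$$

**Bounding the residuals.** Let $\Pi$ be the projector onto the null space of $G^T$. Put $\psi_k=F\alpha_k-Gx_k\in\mathcal W$, and let $\widehat\psi_k$ be its projection onto $(G\mathcal V)^\perp$. Then $\widehat\psi_k\in\mathcal W$ and $\Pi\widehat\psi_k=\Pi F\alpha_k$. Since $G\mathcal V$ lies in the range of $G$, part 1 gives

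$$\|(I-\Pi)\widehat\psi_k\|\le\|(I-\Pi)\psi_k\|\le C\|G^T\psi_k\|.$$

In particular $\|G^T\widehat\psi_k\|\le C\|G^T\psi_k\|$. Applying (5.3) to $\widehat\psi_k$, we obtain

$$\|BE^T\Pi F\alpha_k\|\le\|G^T\widehat\psi_k\|+\|B\|\,\|(I-\Pi)\widehat\psi_k\|\le C\|G^T\psi_k\|.$$

Write $\Gamma=(\alpha_1,\dots,\alpha_K)$. Hadamard's inequality and (5.4) give

$$\begin{aligned}C^K\prod_k\|G^T\psi_k\|&\ge\operatorname{vol}(BE^T\Pi F\Gamma)\ge cr^{T+2K}\operatorname{vol}(E^T\Pi F\Gamma)\\&\ge cr^{T+2K}\det(F^T\Pi F)\,|\det\Gamma|.\end{aligned}$$

The last step holds because $F$ forms the first $K$ columns of $E$.

It remains to bound $F^T\Pi F$ from below. By rotation invariance we may fix $\Pi$ and replace $F$ by $Z(Z^TZ)^{-1/2}$, where $Z$ is an $m'\times K$ standard Gaussian matrix. The smallest eigenvalue is then at least $\sigma_{\min}(\Pi Z)^2/\sigma_{\max}(Z)^2$. As $\Pi$ has rank $m'-m\ge cm'$, (5.1) shows that this ratio is at least $c$ with probability at least $1-e^{-cm}$. This proves (5.2). □

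5.2. *Proof of Theorem 4.3.* We may assume that $T\le\Theta/R_0$. Set

$$m=\lceil\Theta^9\rceil,\qquad\delta=\frac1m,\qquad g=\Big\lfloor\frac{s-1}{K+1}\Big\rfloor,\qquad\rho=\frac{(\sqrt{\rho_+}+\sqrt{\rho_-})^2}4.$$

For large $s$ we have $K\le m^{1/9}$, $(2T+2K)^8\le m$ and $g\ge m^5$. Take $G$ and $F$ from Lemma 5.1 with $r=r_0$.

**The instance.** Let $\vartheta=\eta^J$. Since $\vartheta<(1-\theta)/(1+\theta)$, there are constants $a,c_0>0$ such that

$$a\ge1+\theta+2c_0,\qquad a\vartheta\le1-\theta-2c_0.\tag{5.5}$$

Put $\ell_k=\vartheta^{k-K}\lambda_{\rm tgt}$ for $0\le k\le K+1$. For $k\le K$, this is the grid point $\lambda_{N-(K-k)J}$.

Write $\beta=(u_0,u,x)$. Here $u=(u_1,\dots,u_{K+1})$ consists of $K+1$ groups of $g$ coordinates, $u_0$ has $s-(K+1)g\ge1$ coordinates, and $x\in\mathbb R^{m+1}$. Let $e=\mathbf 1/\sqrt{m+1}$, and let the columns of $Q$ be an orthonormal basis of $e^\perp$. With $\bar u_k$ the mean of group $k$, define

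$$(Du)_k=\tfrac12\sqrt g\,(\vartheta\bar u_k-\bar u_{k+1}),\qquad k=1,\dots,K.$$

Then $\|D\|\le1$, and each column of $D$ has norm at most $g^{-1/2}$. Define the design by $X\beta=\sqrt{n\rho}\,(u_0,u,\psi_0,\psi)$, where

$$\psi_0=e^Tx-\delta(Du)_K,\qquad\psi=GQ^Tx-\delta^2FDu.$$

Finally, let $u_0^*=(\lambda_0/\rho)\mathbf 1$, $u_k^*=(a\ell_k/\rho)\mathbf 1$, $x^*=0$ and $y=X\beta^*$.

The vector $\beta^*$ has $s$ nonzero entries, and $Du^*=0$. Neither $\beta^*$ nor $y$ depends on $G$. A product with $X$ or $X^T$ can be simulated by one product with $G$ or $G^T$, respectively. Since $a\ell_1<\ell_0\le\lambda_0$, we have $\|\nabla\mathcal L(0)\|_\infty=\lambda_0$.

The terms containing $\delta$ perturb $X/\sqrt{n\rho}$ by at most $2\delta\le\iota/2$ in norm. Under part 1 of Lemma 5.1, the eigenvalues of $H$ therefore lie between $\rho(1-r_0)^2=\rho_-$ and $\rho(1+r_0)^2=\rho_+$. We condition $G$ on that event, which at most doubles the probability that (5.2) fails.

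The gradient has the blocks

$$\begin{aligned}\nabla_u\mathcal L&=\rho(u-u^*)-\rho D^T(\delta\psi_0e_K+\delta^2F^T\psi),\\ \nabla_x\mathcal L&=\rho(\psi_0e+QG^T\psi),\end{aligned}\tag{5.6}$$

where $e_K$ is the last coordinate vector of $\mathbb R^K$.

**The groups enter one at a time.** Fix $1\le k\le K$ and $\lambda=\ell_k$, and let $\beta$ be any vector with $\omega_\lambda(\beta)\le\theta\lambda$. By (2.1), $\|\nabla\mathcal L(\beta)\|_\infty\le2\lambda$. Since $\nabla\mathcal L(\beta)=H(\beta-\beta^*)$ and $d\le CKg$,

$$|\psi_0|+\|\psi\|+\|Du\|\le C\|\beta-\beta^*\|\le C\lambda\sqrt{Kg}.\tag{5.7}$$

Each entry of the second term of $\nabla_u\mathcal L$ is thus at most $C\delta\sqrt K\lambda\le c_0\lambda$ in absolute value. Hence every entry $v$ of group $i$ satisfies

$$|\rho v+\xi-a\ell_i|\le(\theta+c_0)\lambda\quad\text{for some }\xi\in\partial p_\lambda(v).$$

If $v\ne0$, then $|\rho v+\xi|\ge\lambda$ by (2.1) and $\rho>\zeta$. For $i>k$, however, (5.5) gives $|\rho v+\xi|\le(1-c_0)\lambda$, so $v=0$. For $i=k$, (5.5) and $\xi\le\lambda$ give $\rho v\ge c_0\lambda$. We conclude that

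$$(Du)_i=0\quad(i>k),\qquad(Du)_k\ge c\ell_k\sqrt g.\tag{5.8}$$

The zeros here are exact, even though $\beta$ is only an approximate solution.

**The hidden residuals are small.** The two terms of $\nabla_x\mathcal L$ are orthogonal, so

$$|\psi_0|+\|G^T\psi\|\le C\ell_k\sqrt m.\tag{5.9}$$

For $k=K$ we can say more. By (5.7)–(5.9),

$$e^Tx\ge c\delta\lambda\sqrt g-C\lambda\sqrt m,\qquad\|Q^Tx\|\le C\delta^2\lambda\sqrt{Kg}+C\lambda\sqrt m.$$

Since $K\le m^{1/9}$ and $g\ge m^5$, every coordinate of $x$ is at least

$$\frac{e^Tx}{\sqrt{m+1}}-\|Q^Tx\|\ge c\lambda\sqrt g\,m^{-3/2}\ge\nu\lambda.$$

By condition (c), the gradient of the penalty in $x$ is a multiple of $\mathbf 1$, which $Q^T$ annihilates. Therefore $\omega_{\lambda_{\rm tgt}}(\beta)\le\epsilon_{\rm opt}$ implies

$$\|G^T\psi\|\le C\epsilon_{\rm opt}\sqrt m.\tag{5.10}$$

**Combining the stages.** Suppose that the method solves (1.1), and let $u^{(k)},x^{(k)}$ be the blocks of its output at $\ell_k$. Apply (5.2) to the vectors $Q^Tx^{(k)}$ with $\alpha_k=\delta^2Du^{(k)}$. By (5.8), the matrix $(\alpha_1,\dots,\alpha_K)$ is triangular. Using (5.9) for $k<K$ and (5.10) for $k=K$, we get

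$$(C\sqrt m)^K\epsilon_{\rm opt}\prod_{k<K}\ell_k\ge r_0^T\prod_{k\le K}\big(c\,\delta^2\ell_k\sqrt g\big).$$

Taking logarithms gives $TR_0\ge\Theta-CK\log\Theta$. A method with fewer steps can therefore succeed only when (5.2) fails. This has probability at most $2e^{-c\sqrt m}\le e^{-\Theta}$. □

5.3. *Proof of Theorem 4.4.* We now keep the hidden coordinates in the concave part of the penalty. Assume that $T\le\Theta'/R_\zeta$, and put $\lambda=\lambda_{\rm tgt}$, $m=\lceil\Theta'^9\rceil$, $\delta=1/m$ and $\rho=(\sqrt L+\sqrt\mu)^2/4$. Take $G$ and $F$ from Lemma 5.1 with $K=1$ and $r=r_\zeta$, conditioned on part 1. Let $e$ and $Q$ be as above. For $\beta=(u_0,x)\in\mathbb R^{s-m-1}\times\mathbb R^{m+1}$, define

$$X\beta=\sqrt n\,\Big(\sqrt\zeta\,\beta,\ \ \sqrt\rho\,u_0,\ \ \sqrt\rho\,e^Tx,\ \ \sqrt\rho\,(GQ^Tx-\delta Fe^Tx)\Big).$$

As before, the eigenvalues of $H-\zeta I$ lie in $[\mu,L]$.

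Let $a=(a_1+a_2)\lambda/2$ and $\pi=p'_\lambda(a)$. Since $p'_\lambda(a_2\lambda)\ge0$, we have $c\lambda\le\pi\le\lambda$. Set

$$u_0^*=\frac{\lambda_0}{\rho+\zeta}\mathbf 1,\qquad x^*=\Big(a+\frac\pi{\rho+\zeta}\Big)\mathbf 1,\qquad y=X\beta^*.$$

The response does not depend on $G$, because $Q^Tx^*=0$. Also $\|\nabla_x\mathcal L(0)\|_\infty\le C\lambda$, so $\|\nabla\mathcal L(0)\|_\infty=\lambda_0$ when $N\ge C$.

The objective separates in $u_0$ and $x$ and is $\mu$-strongly convex. Its gradient in $x$ at $a\mathbf 1$ has norm at most $C\delta\lambda\sqrt m$. Any valid output therefore satisfies

$$\|x-a\mathbf 1\|\le C\sqrt m\,(\delta\lambda+\epsilon_{\rm opt})\le C\lambda/\sqrt m.$$

All coordinates of $x$ thus lie in $(a_1\lambda,a_2\lambda)$. There the gradient of the penalty equals $-\zeta x$ plus a multiple of $\mathbf 1$. Multiplying the optimality residual by $Q^T$ gives

$$\|G^T(GQ^Tx-F\alpha)\|\le C\epsilon_{\rm opt}\sqrt m,\qquad\alpha=\delta e^T(x-x^*).$$

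Since $|\alpha|\ge c\delta\lambda$, inequality (5.2) implies $TR_\zeta\ge\Theta'-C\log\Theta'$. The probability bound follows as in §5.2. □

5.4. *Proof of Theorem 4.5.* Let $A=H-\zeta I$ and $\bar s=45\kappa^{3/2}s$. On vectors supported in a fixed set of size at most $\bar s$, the quantity $\|v\|_A=(v^TAv)^{1/2}$ is a norm lying between $\sqrt\mu\|v\|$ and $\sqrt L\|v\|$. We first construct a sparse exact solution and count its nearly active coordinates.

**Lemma 5.2.** For each $\lambda\ge\lambda_{\rm tgt}$ there is a vector $\widehat\beta$ such that $\omega_\lambda(\widehat\beta)=0$ and

$$\|\widehat\beta-\beta^*\|_A\le\tfrac98\lambda\sqrt{s/\mu}.\tag{5.11}$$

The set $\widehat U=S\cup\{j:|\gamma_j(\widehat\beta)|\ge\lambda/2\}$ contains its support and has at most $10\kappa s$ elements.

PROOF. Consider a set $V\supseteq S$ with $|V|\le11\kappa s$. The objective is strongly convex on vectors supported in $V$. Let $\beta^V$ be its minimizer there, and put $\Delta=\beta^V-\beta^*$.

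By Assumption 4.1 and (2.1), some element of $\nabla\mathcal L(\beta^*)+\partial\mathcal P_\lambda(\beta^*)$ vanishes outside $S$ and has entries bounded by $9\lambda/8$. Monotonicity of $\partial h_\lambda$ gives $\|\Delta\|_A^2\le\frac98\lambda\sqrt s\|\Delta\|$. Thus $\beta^V$ satisfies (5.11).

If $j\notin S$ and $|\gamma_j(\beta^V)|\ge\lambda/2$, then $|(A\Delta)_j|\ge3\lambda/8$. Any set $I$ of such indices with $|I\cup V|\le\bar s$ satisfies

$$|I|(3\lambda/8)^2\le\|(A\Delta)_I\|^2\le L\|\Delta\|_A^2\le(9\lambda/8)^2\kappa s.$$

This excludes $|I|=\lfloor9\kappa s\rfloor+1$, so there are at most $9\kappa s$ such indices. By (2.1), every nonzero coordinate of $\beta^V$ has $|\gamma_j(\beta^V)|\ge\lambda$. Hence $|S\cup\operatorname{supp}(\beta^V)|\le10\kappa s$.

Now choose $V$ to minimize $\phi_\lambda(\beta^V)$, and let $\widehat\beta=\beta^V$. For each $j$, the set $S\cup\operatorname{supp}(\widehat\beta)\cup\{j\}$ is another admissible choice of $V$. So $\widehat\beta$ is also the minimizer on that set, and the optimality condition holds in coordinate $j$. □

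Call a vector $\beta$ *$\lambda$-good* if

$$|S\cup\operatorname{supp}(\beta)|\le22\kappa^{3/2}s,\qquad\|\beta-\beta^*\|_A\le2\lambda\sqrt{s/\mu}.$$

The zero vector is $\lambda_0$-good, since it equals $\beta^S$ at $\lambda=\lambda_0$ in the preceding proof. The next lemma shows that (3.1) preserves this property while contracting at the rate $r=r_\zeta$.

**Lemma 5.3.** Let $\lambda\ge\lambda_{\rm tgt}$, and let $w^0$ be $(10\lambda/9)$-good. Then for every $k\ge0$,

$$\omega_\lambda(\beta^k)\le12\kappa r^k\lambda\sqrt s.$$

Moreover, $\beta^k$ is $\lambda$-good whenever $r^k\le1/(5\sqrt\kappa)$.

PROOF. Take $\widehat\beta$ and $\widehat U$ from Lemma 5.2. The proximal map in (3.1) sends $\widehat z=\widehat\beta-\tau\gamma(\widehat\beta)$ to $\widehat\beta$. Put

$$\Delta_k=w^k-\widehat\beta,\qquad W=\frac{(L+\mu)I-2A}{L-\mu}.$$

**Contraction.** We have $(1+r^2)/(1-r^2)=\tau(L+\mu)/2$ and $2r/(1-r^2)=\tau(L-\mu)/2$. Hence

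$$z^k-\widehat z=\frac{2r}{1-r^2}(W\Delta_k-r\Delta_{k-1}),\qquad\beta^k-\widehat\beta=\frac{\Delta_{k+1}-r^2\Delta_{k-1}}{1-r^2}.$$

Convexity of $h_\lambda$ gives $\|\beta^k-\widehat\beta\|^2\le(\beta^k-\widehat\beta)^T(z^k-\widehat z)$. When this is expanded, the terms in $\Delta_{k+1}^T\Delta_{k-1}$ cancel, leaving

$$\|\Delta_{k+1}\|^2-2r\Delta_{k+1}^TW\Delta_k\le-2r^3\Delta_k^TW\Delta_{k-1}+r^4\|\Delta_{k-1}\|^2.$$

Adding $r^2\|\Delta_k\|^2$ to both sides shows that $\mathcal E_{k+1}\le r^2\mathcal E_k$, where

$$\mathcal E_k=\|\Delta_k\|^2-2r\Delta_k^TW\Delta_{k-1}+r^2\|\Delta_{k-1}\|^2.$$

So far we have used only the symmetry of $W$. At the start,

$$\mathcal E_0=\frac{4\|\Delta_0\|_A^2}{(\sqrt L+\sqrt\mu)^2},\qquad\|\Delta_0\|_A^2\le\Big(\frac{20}9+\frac98\Big)^2\frac{\lambda^2s}\mu\le\frac{12\lambda^2s}\mu.$$

Both $\Delta_k$ and $\Delta_{k-1}$ are supported in

$$U_k=\operatorname{supp}(w^0)\cup\widehat U\cup\bigcup_{i<k}\operatorname{supp}(\beta^i).$$

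Suppose that $U\supseteq U_k$ and $|U|\le\bar s$. Then $\|W_{UU}\|\le1$, and so $\|(W\Delta_k-r\Delta_{k-1})_U\|^2\le\mathcal E_k$. It follows that

$$\|(z^k-\widehat z)_U\|\le\tau(\sqrt L-\sqrt\mu)\,r^k\|\Delta_0\|_A\le4r^k\lambda\sqrt s/\mu.\tag{5.12}$$

**Sparsity.** Define $n_k=48(\sqrt L-\sqrt\mu)^2r^{2k}s/\mu$. Then

$$\sum_{k\ge0}n_k=\frac{12(L-\mu)^2s}{\mu\sqrt{\mu L}}\le12\kappa^{3/2}s.$$

We show by induction that $I_k=\operatorname{supp}(\beta^k)\setminus\widehat U$ has at most $n_k$ elements. For $j\in I_k$ we have $|z^k_j|>\tau\lambda$ and $|\widehat z_j|<\tau\lambda/2$. If $|I_k|>n_k$, form $U$ as the union of $U_k$ and $\lfloor n_k\rfloor+1$ elements of $I_k$. By the induction hypothesis,

$$|U|\le(22+10+12)\kappa^{3/2}s+1\le\bar s.$$

The first inequality in (5.12) then gives $\lfloor n_k\rfloor+1\le n_k$, a contradiction. In particular, $|U_k|\le\bar s-1$ and $|S\cup\operatorname{supp}(\beta^k)|\le22\kappa^{3/2}s$ for all $k$.

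**Accuracy.** The proximal map is coordinatewise 1-Lipschitz. Using (5.12) with $U=U_{k+1}$, we get $\|\beta^k-\widehat\beta\|\le4r^k\lambda\sqrt s/\mu$. If $r^k\le1/(5\sqrt\kappa)$, then $\|\beta^k-\widehat\beta\|_A\le\frac45\lambda\sqrt{s/\mu}$, and (5.11) shows that $\beta^k$ is $\lambda$-good.

Finally, $(z^k-\beta^k)/\tau\in\partial h_\lambda(\beta^k)$, so

$$\omega_\lambda(\beta^k)\le\big\|A(\beta^k-\widehat\beta)+\tau^{-1}(z^k-\widehat z)-\tau^{-1}(\beta^k-\widehat\beta)\big\|_\infty.$$

To bound coordinate $j$, apply Assumption 4.2 and (5.12) on $U_{k+1}\cup\{j\}$. Since $\tau^{-1}\le L$, each of the three terms is at most $4\kappa r^k\lambda\sqrt s$. □

We can now finish the proof of Theorem 4.5. The values visited by Algorithm 1 lie in $[\lambda_{\rm tgt},\lambda_0]$, and successive values have ratio at most $10/9$. By Lemma 5.3 and induction, the vector obtained at each value $\lambda$ is $\lambda$-good. This gives the estimation bound. The same lemma gives $\omega_\lambda\le\theta'\lambda/2$ at each center and $\omega_{\lambda_N}\le\epsilon_{\rm opt}$ at the end.

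If $t$ belongs to the window with center $\lambda$, then $\lambda\le2\lambda_t$ and $|\lambda-\lambda_t|\le\chi(J'-1)\lambda_t$. By (2.1),

$$\omega_{\lambda_t}(\widetilde\beta_t)\le\theta'\lambda_t+\Lambda\chi(J'-1)\lambda_t=\theta\lambda_t.$$

Each center costs at most $(\log s)/(2R_\zeta)+C$ evaluations. The last point costs at most $\log(\lambda_{\rm tgt}\sqrt s/\epsilon_{\rm opt})/R_\zeta+C$, and every other point costs at most $C$. Summing gives (4.1) and (4.2). □

**6. Discussion.** Xiao and Zhang (2013) introduced the analysis of proximal-gradient homotopy for the Lasso, including the logarithmic cost per stage. WLZ extended it to nonconvex losses and penalties. Our counting of active coordinates follows these two papers. Lin and Xiao (2015) accelerated the Lasso homotopy and obtained a square root dependence on a restricted condition number, up to a logarithm. The square root in Theorem 4.5 is therefore not itself new. What the theorem adds is the exact contraction factor, under Assumption 4.2 and for nonconvex problems.

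Iteration (3.1) was derived from known ingredients. Peaceman–Rachford splitting contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ (Giselsson and Boyd, 2017), but it solves a linear system at each step. If $W$ is dilated to a reflection, the lifted Hessian has only two eigenvalues, and that solve reduces to one product with $W$. A similar lifting relates splitting methods to primal-dual methods (O'Connor and Vandenberghe, 2020). The quadratic loss is essential for this constant: for general smooth strongly convex functions the best factor is $1-\kappa^{-1/2}$ (Drori and Taylor, 2022).

For one linear system, Braverman et al. (2020) proved randomized lower bounds using the fact that the unexplored part of a Wishart matrix is again Wishart. The revealing procedure in Lemma 5.1 adapts their idea. Dereziński, Epperly and Meyer (2026) obtained the order $\sqrt\kappa\log(1/\epsilon)$ for positive definite systems; see also Shamir (2026) and Chen et al. (2026). Applied to our design, a bound for one system would yield only one of the $K$ terms $\frac12\log s$. The sum comes from combining the determinant in (5.2) with the exact zeros in (5.8).

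A different literature measures a path by its number of pieces. Gärtner, Jaggi and Maria (2012) and Mairal and Yu (2012) constructed exact paths with exponentially many pieces, and the latter also bounded the number of points in an approximate path. Such counts do not determine the number of gradient evaluations, because one evaluation may serve many points.

**7. Conclusion.** The iteration bound of WLZ has the optimal order jointly in the number of stages, the sparsity and the final precision. For the Lasso, its leading constant can be improved to that in (1.3) and no further.

Some questions remain open. For SCAD and MCP we have found the exact coefficient of the precision term, but only upper and lower bounds on the coefficient of $N\log s$. Algorithm 1 requires the bounds $\rho_\pm$ and the sparsity, which the method of WLZ does not, and it does not cover logistic loss. Finally, our lower bounds are worst-case and asymptotic in $s$. They leave open the cost of a stage for designs with independent entries.
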